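# A Short Proof of the Limit Theorem for the Plug-in Bandwidth Selector

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Park and Marron on the plug-in bandwidth of a kernel density estimator. The kernel is smooth and satisfies moment conditions, the scale estimate is consistent, and the diagonal terms of the curvature estimate are deleted. Suppose that $f''$ is continuous and square integrable, and that $\int\{f''(x+u)-f''(x)\}^2dx=O(|u|^\beta)$ with $0<\beta\le2$. Then the relative error of the bandwidth is $O_p(n^{-2\beta/13})$, and it is asymptotically normal when $\beta=2$. The 1988 statement needs three corrections, each of which is shown to be necessary. Among densities with continuous, square integrable $f''$, the integral condition is also necessary for the rate. So no density for which the original rate is true of this selector is left out.

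KEY WORDS: bandwidth selection, characteristic functions, density estimation, plug-in method, U-statistics

## 1. Introduction

Park and Marron (1988), referred to below as PM, compared several rules for choosing the bandwidth of a kernel density estimator. Their case for the plug-in rule of Hall (1980) and Sheather (1986) rests on their Theorem 3.3. That theorem concerns a density of Hölder smoothness $2+\nu$. It asserts that the relative error of the plug-in bandwidth is $O_p(n^{-2\nu/13})$ for $\nu\le2$, and is asymptotically normal at the rate $n^{-4/13}$ for $\nu>2$.

The original proof expands an estimating equation about a random intermediate point, with a second expansion for the estimated scale. It uses a list of covariance calculations, and refers to other papers for two main steps: the expansion of the optimal bandwidth, and asymptotic normality. The latter comes from the argument of Scott and Terrell (1987), which rests on the theorem of Hall (1984) and so on the martingale central limit theorem. Other routes to normality for such statistics are given by de Jong (1987), Robins et al. (2016) and Döbler and Peccati (2019).

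The present proof has three steps.

1. The plug-in and optimal bandwidths solve equations of the same form. Subtracting them makes differentiation of the estimating equation unnecessary.
2. One variance bound serves for the curvature estimate and for its derivative in the pilot bandwidth. Integrating it settles existence and consistency of the root, the randomness of the pilot, and the estimated scale, all at once.
3. Removing one observation shows that the characteristic function of the noise satisfies $\chi'=-t\chi+o(1)$.

No central limit theorem and no lemma of PM is quoted. The deepest results used are Parseval's identity and Lévy's continuity theorem.

Several ingredients are borrowed. Step 3 is the method of Stein (1972) in the form due to Tikhomirov (1980), and the moments it needs are those identified by Hall (1984). Expressing the bias through an autocorrelation, with smoothness measured in $L^2$, follows Giné and Nickl (2008); see also Bickel and Ritov (1988). The variance bound refines one used by Kabgani and Lotfian (2026), who prove consistency with a nonrandom pilot. The Fourier form of the risk goes back to Watson and Leadbetter (1963), and its minimizer is studied by Chacón et al. (2007).

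The 1988 statement cannot be proved word for word, because it is false in three respects:

- the diagonal terms are not negligible;
- the normal limit does not have mean zero;
- for $\nu<4$, a uniform Hölder condition alone does not control the bias.

The first two points are not new. The sizes of these terms are in Hall and Marron (1987) and Jones and Sheather (1991). To my recollection the journal version (Park and Marron 1990), which I have not been able to compare, allows for both. The third point is settled here by a necessary and sufficient condition.

Section 2 defines the selector and Section 3 states the results. Section 4 gives the examples that force the corrections. Proofs are in Section 5.

## 2. Selection method

Let $X_1,\dots,X_n$ be a random sample from a density $f$. Let $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h=K(\cdot/h)/h$. Write
$$R(g)=\int g^2,\quad \sigma_K^2=\int u^2K(u)\,du,\quad \theta=R(f''),\quad \phi=K''*K'',\quad \psi(u)=u\phi'(u).$$
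The target $h_{\rm MISE}$ is any minimizer over $h>0$ of ${\rm MISE}(h)=E\int(\hat f_h-f)^2$. Its usual approximation is
$$h_0=C_0n^{-1/5},\qquad C_0=\{R(K)/(\sigma_K^4\theta)\}^{1/5}.$$

With pilot bandwidth $a$, the curvature $\theta$ is estimated by
$$T(a)=\frac1{n(n-1)a^5}\sum_{i\ne j}\phi\Big(\frac{X_i-X_j}a\Big).\tag{2.1}$$
The pilot is tied to $h$ by $\hat a(h)=A\hat\lambda^{3/13}h^{10/13}$. Here $A$ is any positive constant (PM take $A=C_3(K)C_4(g_1)$), and $\hat\lambda$ is a scale estimate. The plug-in bandwidth $\hat h_{\rm PI}$ is the largest root of
$$n\sigma_K^4h^5\,T(\hat a(h))=R(K),\qquad h\in[\underline Bn^{-1/5},\overline Bn^{-1/5}],\tag{2.2}$$
and is an endpoint of the range if there is no root. It is assumed throughout that
$$0<\underline B<C_0<\overline B,\qquad \hat\lambda\to\lambda\in(0,\infty)\ \text{in probability}.$$
The nonrandom counterpart of the pilot is
$$\alpha=A\lambda^{3/13}h_0^{10/13}=cn^{-2/13},\qquad c=A\lambda^{3/13}C_0^{10/13}.$$

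Estimator (2.1) is the diagonal-free version, which PM recommend and simulate. Their first definition replaces $T(a)$ in (2.2) by
$$R(\hat f_a'')=(1-n^{-1})T(a)+R(K'')/(na^5).\tag{2.3}$$
The resulting bandwidth is denoted by $\hat h^*_{\rm PI}$.

## 3. Rates of Convergence

The assumptions are indexed by $\beta\in[0,2]$.

**Condition $K_\beta$:** $K$ is a symmetric probability density with three bounded continuous derivatives, $R(\psi)<\infty$, and
$$\int|u|^{2+\beta}K(u)\,du+\int|u|^{1+\beta}\{|K'(u)|+|K''(u)|\}\,du<\infty.$$

**Condition $F_\beta$:** $f$ has a continuous, square integrable second derivative, and for some $M$ and all $u$,
$$D(u):=\tfrac12\int\{f''(x+u)-f''(x)\}^2dx\le M|u|^\beta.$$

Since $D\le2\theta$, the last inequality is automatic when $\beta=0$.

**Theorem 3.1** Let $0<\beta\le2$, and assume $K_\beta$ and $F_\beta$.

(a) $\hat h_{\rm PI}/h_{\rm MISE}-1=O_p(n^{-2\beta/13})$.

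(b) When $\beta=2$, $f$ has a weak third derivative in $L^2$, and
$$n^{4/13}(\hat h_{\rm PI}/h_{\rm MISE}-1)\overset d\to N(\mu_{\rm PI},\sigma_{\rm PI}^2),$$
where
$$\mu_{\rm PI}=\frac{c^2\sigma_K^2R(f''')}{5R(f'')},\qquad \sigma_{\rm PI}^2=\frac{2R(\phi)R(f)}{25c^9R(f'')^2}.$$

(c) When $\beta\le3/2$, part (a) also holds for $\hat h^*_{\rm PI}$. When $\beta>3/2$,
$$n^{3/13}(\hat h^*_{\rm PI}/h_{\rm MISE}-1)\overset p\to-R(K'')/\{5c^5R(f'')\}.$$

The hypotheses of PM are as follows.

**Condition C:** Let $\nu=\ell+\zeta$, with $\ell\ge0$ an integer and $0<\zeta\le1$. The function $f''$ is Hölder continuous and square integrable, and $f^{(2+\ell)}$ is Hölder continuous on the line with exponent $\zeta$. The kernel is a symmetric density with four Hölder continuous derivatives. The functions $|u|^{2+p}(K+\phi^2+\psi^2)$ and $|u|^{1+p}(|K'|+|K''|)$ are integrable.

The exponent $p$ is not specified in PM. It is read here as $\nu$, and any $p\ge\min(\nu,2)$ will do.

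**Corollary 3.1** Assume Condition C and put $\beta=\min(\nu,2)$. Then $K_\beta$ holds. If either $\int|f''|<\infty$ or $\nu\ge4$, then $F_\beta$ holds too, so that

(a) when $0<\nu\le2$, $\ \hat h_{\rm PI}/h_{\rm MISE}-1=O_p(n^{-2\nu/13})$;

(b) when $\nu\ge2$, the normal limit of Theorem 3.1(b) holds.

The next result is not needed for the two above. It shows that nothing is lost by assuming $F_\beta$.

**Theorem 3.2** Let $0<\beta\le2$, and assume $K_\beta$ and $F_0$. If $\hat h_{\rm PI}/h_{\rm MISE}-1=O_p(n^{-2\beta/13})$, then $F_\beta$ holds.

**Remark 3.1:** By Theorem 3.2, Theorem 3.1 covers every density satisfying Condition C for which $\hat h_{\rm PI}$ has the rate asserted by PM. It also goes further. The normal limit needs only three derivatives in $L^2$, and $\hat\lambda$ need not converge at any particular rate.

**Remark 3.2:** Substituting for $c$ puts the variance in the form used by PM:
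$$\sigma_{\rm PI}^2=\tfrac2{25}\,\sigma_K^{72/13}R(\phi)R(f)R(K)^{-18/13}R(f'')^{-8/13}(A\lambda^{3/13})^{-9}.$$

**Remark 3.3:** The three corrections correspond to three steps of PM. The diagonal discarded after their (6.18) has order $n^{-3/13}$. The mean in their (6.25) has the same order as the standard deviation, but is absent from (6.27). Their (6.7) integrates a uniform Hölder bound against $f''$, which is justified when $\int|f''|<\infty$.

## 4. Examples

**Normal example.** Let $f$ and $K$ be standard normal, so that Condition C holds for every $\nu$. Theorem 3.1 gives
$$n^{4/13}\Big(\frac{\hat h_{\rm PI}}{h_{\rm MISE}}-1\Big)\overset d\to N\Big(\frac{c^2}2,\frac7{120\sqrt2\,c^9}\Big),\qquad n^{3/13}\Big(\frac{\hat h^*_{\rm PI}}{h_{\rm MISE}}-1\Big)\overset p\to-\frac1{5c^5}.$$
So the rate $n^{-4/13}$ requires deletion of the diagonal, and the limit is then not centered.

**A density with rough tails.** Fix $0<\nu<4$ and a nonzero, infinitely differentiable $q\ge0$ supported in $[0,1]$. Put
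$$\delta_j=2^{-j},\qquad \xi=\min(1+2\nu,\,3+\nu),\qquad N_j=\lceil j^{-2}\delta_j^{-\xi}\rceil.$$
For each $j\ge1$ take $N_j$ copies of the bump $\delta_j^{2+\nu}q(x/\delta_j)$. Translate all the bumps by distinct even integers, and add them.

Since $\sum N_j\delta_j^{3+\nu}<\infty$, the sum can be normalized to a density $f$. Since $\sum N_j\delta_j^{1+2\nu}<\infty$, $R(f'')$ is finite. The derivatives of order $2+\ell$ of the bumps have disjoint supports and a common Hölder constant for the exponent $\zeta$. Thus $f$ satisfies Condition C.

A shift by $\delta_j$ moves each bump of width $\delta_j$ into a gap. Hence
$$D(\delta_j)\ge{\rm const}\cdot N_j\delta_j^{1+2\nu}\ge{\rm const}\cdot j^{-2}\delta_j^{\max(0,\nu-2)}.$$
As $\max(0,\nu-2)<\beta=\min(\nu,2)$, Condition $F_\beta$ fails. By Theorem 3.2, $\hat h_{\rm PI}$ does not have the asserted rate.

Because $D(u)^{1/2}$ is a seminorm in $f$, the same holds after mixing $f$ with a normal density. For that mixture the sample interquartile range is a root-$n$ consistent scale estimate, as PM require.

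## 5. Proofs

Below, $C$ and $\eta$ are positive constants that may change from line to line, and $n$ is large. The variable $X$ is an independent copy of $X_1$, and $h_M=h_{\rm MISE}$.

Let $\tilde f$ and $\kappa$ be the characteristic functions of $f$ and $K$. Under $F_0$, $(1+t^2)\tilde f$ is in $L^2$, so $\tilde f$ is integrable and $f$ is bounded. By Parseval's identity, the measure $\Lambda(dt)=(2\pi)^{-1}t^4|\tilde f(t)|^2dt$ has mass $\theta>0$, and
$$D(u)=\int(1-\cos tu)\,\Lambda(dt).\tag{5.1}$$
In particular $D$ is bounded and continuous, with $D(0)=0$. Also
$$1-\kappa(s)^2\ge\eta\min(1,s^2),\tag{5.2}$$
because the left side is continuous, positive for $s\neq0$, asymptotic to $\sigma_K^2s^2$ at $0$, and tends to $1$ at infinity.

**Proof of Theorem 3.1:** Put
$$Z(a)=T(a)-ET(a),\qquad r=\alpha^2+\alpha^{5/4+\beta/2},$$
and note that $r=O(\alpha^\beta)$. The proof uses three lemmas, each under $K_\beta$ and $F_\beta$. The value $\beta=0$ is allowed up to and including (5.5).

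**Lemma 5.1:** There are random variables $U$ and $V$, depending only on $K$, with $EU^2=2\sigma_K^2$ and $E|V|^\beta<\infty$, for which the following holds. With $b(a)=ED(aU)$ and $d(h)=ED(hV)$, one has $ET(a)=\theta-b(a)$, $h_M/h_0\to1$, and
$$\theta(h_0/h_M)^5=\theta-d(h_M)+O(h_0^3).\tag{5.3}$$

**Lemma 5.2:** Fix a compact interval $J\subset(0,\infty)$ containing $1$. Then $E|Z(\alpha)|\le Cr$, and for every interval $I$ with $1\in I\subset J$,
$$E\sup_{s\in I}|Z(s\alpha)-Z(\alpha)|\le C|I|\,r.$$

**Lemma 5.3:** If $\beta=2$, then $n^{4/13}Z(\alpha)\overset d\to N(0,\,2R(\phi)R(f)c^{-9})$.

The lemmas are proved after the theorem.

Equation (2.2) can be written as $(h/h_0)^5T(\hat a(h))=\theta$. With probability tending to one,
$$\hat a(h)/\alpha=(\hat\lambda/\lambda)^{3/13}(h/h_0)^{10/13}$$
lies in a fixed $J$ for all $h$ in the range. Since $b(a)\to0$ as $a\to0$, Lemmas 5.1 and 5.2 show that $T(\hat a(h))\to\theta$ in probability, uniformly over the range. By the intermediate value theorem a root exists with probability tending to one, and every root is $h_0\{1+o_p(1)\}$. Thus $\hat a=\hat a(\hat h_{\rm PI})$ satisfies $\hat a/\alpha\overset p\to1$, and with probability tending to one
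$$\theta(h_0/\hat h_{\rm PI})^5=\theta-b(\hat a)+Z(\hat a).\tag{5.4}$$

For $\epsilon>0$ and small $\delta>0$, Lemma 5.2 gives
$$P\{|Z(\hat a)-Z(\alpha)|>\epsilon r\}\le P\{|\hat a/\alpha-1|>\delta\}+C\delta/\epsilon,$$
so $Z(\hat a)=Z(\alpha)+o_p(r)$. Subtract (5.4) from (5.3) and factor the difference of fifth powers. As $h_0^3=o(r)$, this gives
$$\{5\theta+o_p(1)\}\,(\hat h_{\rm PI}/h_M-1)=b(\hat a)-d(h_M)-Z(\alpha)+o_p(r).\tag{5.5}$$

By $F_\beta$, $b(a)\le Ca^\beta$ and $d(h)\le Ch^\beta$. Since $h_M=o(\alpha)$, the right side of (5.5) is $O_p(\alpha^\beta)$. This proves (a).

Now let $\beta=2$. Fatou's lemma in (5.1) gives $R(f''')=\int t^2\Lambda(dt)\le2M$. Dominated convergence then gives $D(u)/u^2\to R(f''')/2$ as $u\to0$, and hence $b(a)/a^2\to\sigma_K^2R(f''')$ as $a\to0$. The right side of (5.5) is therefore
$$\sigma_K^2R(f''')\alpha^2-Z(\alpha)+o_p(\alpha^2),$$
and Lemma 5.3 proves (b).

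Finally, (2.3) differs from $T(a)$ by $O_p(n^{-3/13})$, uniformly for $a/\alpha\in J$. So the same argument applies to $\hat h^*_{\rm PI}$, and it adds the term $-\{R(K'')c^{-5}+o_p(1)\}n^{-3/13}$ to the right side of (5.5). The other terms are $O_p(n^{-2\beta/13})$, which proves (c). ∎

**Proof of Lemma 5.1:** Let $U$ have density $K*K$. By Parseval's identity and (5.1),
$$ET(a)=R((K_a)''*f)=\int\kappa(at)^2\Lambda(dt)=\theta-ED(aU).$$

To define $V$, integrate against $K$ the identities
$$1-\cos su=s^2u^2\int_0^1(1-v)\cos(vsu)\,dv,\qquad u\sin su=su^2\int_0^1\cos(vsu)\,dv.$$
They show that $2\{1-\kappa(s)\}/(\sigma_K^2s^2)$ and $-\kappa'(s)/(\sigma_K^2s)$ are characteristic functions. Each belongs to the product of a variable with density $u^2K(u)/\sigma_K^2$ and an independent variable in $[0,1]$. Let $V$ be the sum of independent copies of these two products. Then $E|V|^\beta<\infty$, and
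$$w(s):=E\cos(sV)=-2\{1-\kappa(s)\}\kappa'(s)/(\sigma_K^4s^3).\tag{5.6}$$

The decomposition into variance and squared bias reads
$${\rm MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\big[\{1-\kappa(ht)\}^2-n^{-1}\kappa(ht)^2\big]\,|\tilde f(t)|^2dt.$$
This function is continuous and tends to infinity as $h\to0$. By (5.2), for each $\delta>0$ the squared bias is bounded away from zero on $h\ge\delta$, whereas ${\rm MISE}(h_0)\to0$. So $h_M$ exists for large $n$, and $h_M\to0$.

The bound $|\kappa'(s)|\le\sigma_K^2|s|$ permits differentiation under the integral. By (5.6),
$${\rm MISE}'(h)=-\frac{R(K)}{nh^2}\{1+O(h^3)\}+\sigma_K^4h^3\int w(ht)\,\Lambda(dt).$$
The integral equals $\theta-d(h)$ by (5.1). Thus ${\rm MISE}'(h_M)=0$ becomes
$$\theta(h_0/h_M)^5\{1+O(h_M^3)\}=\theta-d(h_M).$$
Since $d(h_M)\to0$, this gives $h_M/h_0\to1$, and then (5.3). ∎

**Proof of Lemma 5.2:** Define $T_L$ and $Z_L$ like $T$ and $Z$, with an even function $L$ in place of $\phi$. Then $aT'(a)=-T_{5\phi+\psi}(a)$. It is enough to prove
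$$EZ_L(a)^2\le Cr^2\qquad\text{for }a/\alpha\in J\text{ and }L\in\{\phi,\ 5\phi+\psi\}.\tag{5.7}$$
Indeed, Fubini's theorem gives $Z(s\alpha)-Z(\alpha)=-\int_1^sZ_{5\phi+\psi}(v\alpha)\,dv/v$. The supremum in the lemma is thus at most $\int_I|Z_{5\phi+\psi}(v\alpha)|\,dv/v$, whose mean is at most $C|I|r$ by (5.7).

Both choices of $L$ are square integrable. Both have the form $L=m''$, with
$$\int m=0,\qquad\int(1+|u|^{\beta/2})|m(u)|\,du<\infty.$$
For $\phi$ take $m_1=K*K''$, and for $5\phi+\psi$ take $m_2=3m_1+um_1'$. The moment bounds follow from $K_\beta$, since $m_1'=K'*K''$. The integrals vanish because $\int K''=0$ and $\int um_1'=-\int m_1$.

Put $k(x,y)=L((x-y)/a)$ and $k_1(x)=Ek(x,X)$, and let
$$H(x,y)=k(x,y)-k_1(x)-k_1(y)+Ek_1(X).$$
Then $EH(x,X)=0$ for all $x$. Substitution gives the decomposition of Hoeffding (1948) into uncorrelated terms:
$$Z_L(a)=\frac2{na^5}\sum_i\{k_1(X_i)-Ek_1(X)\}+\frac2{n(n-1)a^5}\sum_{i<j}H(X_i,X_j).\tag{5.8}$$
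Now $EH(X_1,X_2)^2\le Ek(X_1,X_2)^2\le a\|f\|_\infty R(L)$. So the second term has variance $O(n^{-2}\alpha^{-9})=O(\alpha^4)$.

For the first term, move two derivatives from $m$ to $f$ and use $\int m=0$. For almost every $x$,
$$k_1(x)=a^3\int m(u)\{f''(x-au)-f''(x)\}\,du.$$
(Both sides are in $L^2$ and have the same Fourier transform.) By Minkowski's inequality,
$$R(k_1)^{1/2}\le a^3\int|m(u)|\{2D(au)\}^{1/2}du\le Ca^{3+\beta/2}.$$
Since $Ek_1(X)^2\le\|f\|_\infty R(k_1)$, the first term has variance $O(n^{-1}\alpha^{\beta-4})=O(\alpha^{5/2+\beta})$. This proves (5.7). ∎

**Proof of Lemma 5.3:** Take $L=\phi$ and $a=\alpha$ in (5.8). The first term is $O_p(\alpha^{9/4})=o_p(n^{-4/13})$, so only $W=\sum_{i<j}H(X_i,X_j)$ matters.

Since $\phi$ is bounded and integrable, $|k_1|\le C\alpha$ and
$$|H|\le C,\qquad\sup_xE|H(x,X)|\le C\alpha.\tag{5.9}$$
The density of $X_1-X_2$ is bounded and continuous, with value $R(f)$ at $0$. Hence $EH^2=Ek^2+O(\alpha^2)\sim\alpha R(\phi)R(f)$, and
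$$\tau^2:={\rm var}(W)\sim\tfrac12n^2\alpha R(\phi)R(f).$$
The second term of (5.8) therefore has variance asymptotic to $2R(\phi)R(f)c^{-9}n^{-8/13}$. It remains to show that $W/\tau\overset d\to N(0,1)$.

Write $W=W'+S$, where $S=\sum_{j\ge2}H(X_1,X_j)$ and $W'$ does not involve $X_1$. Given $X_1$, the summands of $S$ are independent and centered. By (5.9), and because $n\alpha\to\infty$,
$$ES^4\le C(n\alpha+n^2\alpha^2)\le C(n\alpha)^2,\qquad\text{so}\qquad E(S/\tau)^4\le Cn^{-2}.\tag{5.10}$$

Given $X_2,\dots,X_n$, the variable $S$ has mean $0$ and variance
$$Q=\sum_{j,l\ge2}G(X_j,X_l),\qquad G(y,z)=E\{H(X,y)H(X,z)\}.$$
Here $EQ=2\tau^2/n$, which has exact order $n\alpha$. By (5.9), $|G|\le C\alpha$ and $E|G(X_2,X_3)|\le C\alpha^2$. Since $EG(y,X)=0$, the terms of $Q$ with $j\le l$ are uncorrelated. So ${\rm var}(Q)\le C(n\alpha^2+n^2\alpha^3)$, and
$$E|Q/EQ-1|\to0.\tag{5.11}$$

Let $\chi(t)=Ee^{itW/\tau}$. By symmetry in the observations,
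$$\chi'(t)=\frac{in}2E\Big[\frac S\tau\,e^{itS/\tau}\,e^{itW'/\tau}\Big].$$
Insert $e^{itS/\tau}=1+itS/\tau+O(t^2S^2/\tau^2)$ and condition on $X_2,\dots,X_n$. The constant term contributes nothing. By (5.10) the remainder contributes $O(nE|S/\tau|^3)=O(n^{-1/2})$. Hence, uniformly for bounded $t$,
$$\chi'(t)=-t\,E\Big[\frac Q{EQ}\,e^{itW'/\tau}\Big]+o(1)=-t\chi(t)+o(1),$$
where the last step uses (5.11) and $E|S/\tau|\to0$.

So the derivative of $e^{t^2/2}\chi(t)$ tends to $0$ uniformly on bounded intervals. As $\chi(0)=1$, it follows that $\chi(t)\to e^{-t^2/2}$. ∎

This completes the proof of Theorem 3.1. The remaining proofs concern only the scope of its hypotheses.

**Proof of Corollary 3.1:** If $g$ is integrable and $g^{(j)}$ is Hölder continuous on the line, then $g,\dots,g^{(j)}$ are bounded. Indeed, the Taylor polynomial of degree $j$ at $x$ is bounded in $L^1[x,x+1]$, uniformly in $x$, and so its coefficients are bounded. Applied to $K$, this shows that Condition C implies $K_\beta$. It also applies to $f$.

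Let $\Delta_ug(x)=g(x+u)-2g(x)+g(x-u)$. Condition C and the mean value theorem give $|\Delta_uf''|\le C|u|^\beta$. If $f''$ is integrable, then
$$2D(u)=-\int f''\,\Delta_uf''\le C|u|^\beta\int|f''|,$$
which is $F_\beta$.

If $\nu\ge4$, then $f^{(5)}$ is Lipschitz, so $|\Delta_u^3f|\le Cu^6$. Therefore
$$\frac1{2\pi}\int(2-2\cos tu)^3|\tilde f(t)|^2dt=-\int f\,\Delta_u^3f\le Cu^6.$$
Fatou's lemma gives $\int t^2\Lambda(dt)<\infty$, and (5.1) gives $F_2$. ∎

**Proof of Theorem 3.2:** Suppose $F_\gamma$ holds for some $\gamma\in[0,\beta)$, as it does for $\gamma=0$. Apply (5.5) with $\gamma$ in place of $\beta$. The assumed rate gives $b(\hat a)-d(h_M)=O_p(\alpha^\beta+\alpha^{5/4+\gamma/2})$. Since $\hat a/\alpha\overset p\to1$, for each large $n$ there is a number $a_n\in[\alpha/2,2\alpha]$ with
$$b(a_n)-d(h_M)=\int\{w(h_Mt)-\kappa(a_nt)^2\}\,\Lambda(dt)\le C(\alpha^\beta+\alpha^{5/4+\gamma/2}).\tag{5.12}$$

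First let $\gamma>0$. By (5.1) and (5.2), $D(u)\le Cb(a_n)$ for $|u|\le\alpha$. Also $d(h_M)\le Ch_0^\gamma\le C\alpha^{13\gamma/10}$. Successive values of $\alpha$ have ratio tending to $1$, and $D$ is bounded. So (5.12) gives $F_{\gamma'}$ with
$$\gamma'=\min(\beta,\ 5/4+\gamma/2,\ 13\gamma/10).$$
Finitely many repetitions reach $\beta$.

It remains to obtain some positive exponent from (5.12) with $\gamma=0$. Put $\epsilon=\min(\beta,1)$. Since $E|V|^\epsilon<\infty$, one has $1-w(s)\le C|s|^\epsilon$. By (5.6) and the integrability of $K'$, also $|w(s)|+\kappa(s)^2\le C|s|^{-\epsilon}$. Use the first bound and (5.2) for $|t|\le1/h_0$, and the second bound for $|t|>1/h_0$. Then (5.12) yields
$$\Lambda\{1/\alpha\le|t|\le1/h_0\}\le C\alpha^\epsilon+C\int\min(|h_0t|,|h_0t|^{-1})^\epsilon\,\Lambda(dt).$$

Sum this over $n=N,2N,4N,\dots$, with $N$ large. On the left, a point with $|t|\ge N^{1/6}$ is counted for each such $n$ in $[\,|t|^6,(c|t|)^{13/2}]$, and so at least $\eta\log N$ times. On the right, the integrands form geometric series with sum at most $C\min(1,|t|N^{-1/5})^\epsilon$. Writing $p_N=\Lambda\{|t|\ge N^{1/6}\}$, it follows that
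$$\eta\,p_N\log N\le CN^{-2\epsilon/13}+Cp_N+CN^{-\epsilon/30}.$$
For large $N$ the term $Cp_N$ is absorbed on the left. Hence $\Lambda\{|t|\ge x\}=O(x^{-\epsilon/5})$. Splitting (5.1) at $|t|=|u|^{-1/2}$ now gives $F_{\epsilon/10}$. ∎
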